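# A Substitution Proof of the Support Criterion for Cone-Constrained Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densities, quantile functions and covariance operators lie in convex cones, and a linear time series model for such objects must keep its values there. Seo (2026) characterized this property through the innovation support. We give a shorter proof of the full characterization, including its formula for essential infima. The proof repeats one step: if the process lies almost surely in a closed convex set, it still does after an innovation is replaced by a fixed point of its closed convex support. Applied to the cone and to half-spaces, this gives the theorem. The argument also covers heavy-tailed innovations and a class of dependent ones, and it leads to short proofs of Seo's collapse theorem and slope condition.

**Keywords:** Linear process; convex cone; convex support; functional time series

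## 1 Introduction

A linear model builds each observation by adding up the effects of past shocks. When the observation must be nonnegative, monotone or positive semidefinite, this sum may violate the constraint even if no single shock does. Seo (2026, Theorem 1) determines exactly when a stationary linear process stays in a closed convex cone. That theorem underlies the paper's results on Gaussian innovations, fractional filters and quantile dynamics.

The original proof, the only earlier one we know, has two stages. It first computes the essential infimum of each scalar projection of the process. This uses a cited identity for supports of convolutions, the mean of the remainder, and a limit argument that separates finite from infinite values. It then proves a cycle of three implications, which includes a second limit argument in the Hilbert space.

We replace both stages by one argument about an arbitrary closed convex set. We substitute fixed vectors for the innovations, one lag at a time, and let the remainder vanish. Each substitution is an application of Fubini's theorem. The convolution identity, the mean of the remainder and the case distinction are not needed, and the scalar formula becomes the special case of a half-space.

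The ingredients have precedents. Jessen and Wintner (1935) describe supports of infinite convolutions through vector sums. Sums of linear images of a disturbance set are standard in constrained control (Kolmanovsky and Gilbert, 1998). Replacing summands one at a time recalls the method of Lindeberg (1922). Closest to our step is the conversion of an almost sure constraint into a deterministic one on a conditional support, used in super-hedging by Baptiste, Carassus and Lépinette (2018); see also the conditional convex hulls of Lépinette and Molchanov (2017). We use no theorem from these works.

Throughout, $\mathcal H$ is a real separable Hilbert space, $\mathcal C\subseteq\mathcal H$ is a nonempty closed convex cone, and

$$
X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad t\in\mathbb Z, \tag{1}
$$

with $\mu\in\mathcal H$ and bounded linear operators $a_j$ on $\mathcal H$. Section 2 states the criterion and an extension, and Section 3 gives two consequences. The proofs are in Appendix A.

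## 2 Admissibility through substitution

### 2.1 The cone and the innovation support

Let $\mathcal C^*=\{h:\langle h,x\rangle\ge0\text{ for all }x\in\mathcal C\}$. By the bipolar theorem (Bauschke and Combettes, 2017, Section 6.3),

$$
x\in\mathcal C\iff\langle h,x\rangle\ge0\ \text{ for all }h\in\mathcal C^*. \tag{2}
$$

We work under the same conditions as Seo (2026).

**Assumption 1 (Independent innovations).** The $\mathcal H$-valued sequence $\{\varepsilon_t\}$ is independent and identically distributed, with $\mathbb E\varepsilon_0=0$, $\mathbb E\|\varepsilon_0\|^2<\infty$ and $\sum_{j\ge0}\mathbb E\|a_j\varepsilon_0\|^2<\infty$.

The terms of the series in (1) are then orthogonal, so it converges in mean square and hence in probability.

Let $\mathcal K=\overline{\operatorname{conv}}(\operatorname{supp}\varepsilon_0)$. In a separable space the support is the smallest closed set of probability one. Therefore

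$$
\mathcal K\text{ is the smallest closed convex set }G\text{ with }\mathbb P(\varepsilon_0\in G)=1. \tag{3}
$$

Also $0\in\mathcal K$. Indeed, the point $p$ of $\mathcal K$ nearest the origin satisfies $\langle p,\varepsilon_0\rangle\ge\|p\|^2$ almost surely, and taking expectations gives $p=0$. Hence

$$
\kappa(g)=\inf_{x\in\mathcal K}\langle g,x\rangle
$$

lies in $[-\infty,0]$, and every series of such values has a sum in $[-\infty,0]$. Applying (3) to half-spaces shows that $\kappa(g)=\operatorname{ess\,inf}\langle g,\varepsilon_0\rangle$.

### 2.2 The support criterion

**Theorem 1 (Seo, 2026, Theorem 1).** *Let Assumption 1 hold. Each of the following conditions implies the other two.*

*(i) For all $t\in\mathbb Z$, $X_t\in\mathcal C$ almost surely.*

*(ii) $\langle h,\mu\rangle+\sum_{j\ge0}\kappa(a_j^*h)\ge0$ for all $h\in\mathcal C^*$.*

*(iii) $\mu+\sum_{j=0}^m a_jx_j\in\mathcal C$ whenever $m\ge0$ and $x_0,\dots,x_m\in\mathcal K$.*

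*Whether or not these conditions hold,*

$$
\operatorname{ess\,inf}\langle h,X_t\rangle=\langle h,\mu\rangle+\sum_{j\ge0}\kappa(a_j^*h)\qquad(h\in\mathcal H,\ t\in\mathbb Z). \tag{4}
$$

Collect the finite sums in (iii) into the set

$$
\mathcal V=\Big\{\mu+\sum_{j=0}^m a_jx_j:\ m\ge0,\ x_0,\dots,x_m\in\mathcal K\Big\}.
$$

The proof shows that, for every $t$ and every closed convex set $D\subseteq\mathcal H$,

$$
X_t\in D\text{ almost surely}\iff\mathcal V\subseteq D. \tag{5}
$$

To pass from $X_t$ to a point of $\mathcal V$, we substitute $x_0,\dots,x_m$ at the first $m+1$ lags and zero at each later lag. By (3), no substitution takes the sum out of $D$. Since $D$ need not be a cone, (5) also handles normalizations such as the unit mass of a density.

### 2.3 Dependent and heavy-tailed innovations

Moments were used only to obtain $0\in\mathcal K$ and the convergence of (1). Independence will be used only to ensure that the past does not change the closed convex support of the next innovation. The following weaker assumption therefore suffices.

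**Assumption 2 (Fixed conditional support).** The sequence $\{\varepsilon_t\}$ is adapted to a filtration $\{\mathcal F_t\}$, and (1) converges in probability for each $t$. There is a nonrandom closed convex set $\mathcal K\ni0$ such that, for each $t$, the conditional law of $\varepsilon_t$ given $\mathcal F_{t-1}$ almost surely has closed convex support $\mathcal K$.

**Proposition 1.** *Theorem 1 and (5) hold with Assumption 2 in place of Assumption 1, where $\kappa(g)=\inf_{x\in\mathcal K}\langle g,x\rangle$.*

Provided (1) converges, this covers independent standard Cauchy innovations. It also covers $\varepsilon_t=\sigma_t\eta_t$, where the scalar $\sigma_t>0$ is determined by the past and $\eta_t$ is independent of the past with a fixed centred Gaussian law.

Some restriction on dependence is necessary, by the counterexample in Seo (2026, Remark S1). The condition $0\in\mathcal K$ cannot be dropped either. With $\mathcal C=[0,\infty)$, $\varepsilon_t=1$, $a_j=2^{-j}$ and $\mu=-2$, we have $X_t=0$, but (iii) fails at $m=0$.

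## 3 Restrictions from tails and slopes

### 3.1 Unbounded lower tails

Let $\Sigma$ be the covariance operator of $\varepsilon_0$ and let $\operatorname{lin}(\mathcal C)=\mathcal C\cap(-\mathcal C)$. In Seo's terminology, the innovation has *unbounded lower tails* if $\kappa(g)=-\infty$ whenever $\Sigma^{1/2}g\ne0$.

**Corollary 1 (Seo, 2026, Theorem 2).** *Let Assumption 1 hold with unbounded lower tails. The process lies in $\mathcal C$ almost surely exactly when $\mu\in\mathcal C$ and $\operatorname{ran}(a_j\Sigma^{1/2})\subseteq\operatorname{lin}(\mathcal C)$ for all $j$. When this holds, $\operatorname{lin}(\mathcal C)$ almost surely contains $X_t-\mu$ and each $a_j\varepsilon_{t-j}$, and it contains the range of the covariance operator of $X_t$. In particular, $X_t=\mu$ almost surely if $\operatorname{lin}(\mathcal C)=\{0\}$.*

The tail condition makes $\mathcal K$ a linear subspace. The set $\mathcal V$ is then an affine subspace, and it remains only to ask when a cone contains one.

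### 3.2 Slopes of quantile functions

Take $\mathcal H=L^2(0,1)$ and let $\mathcal Q$ be the closed convex cone of elements with a nondecreasing version. Suppose that $\mu$ and all $a_jx$, $x\in\mathcal K$, have locally absolutely continuous versions.

Let $s_j:(0,1)\to[0,\infty]$ be the essential supremum of the family $\{-(a_jx)':x\in\mathcal K\}$. This is its least almost-everywhere upper bound, which exists for any family of measurable functions on a probability space (Föllmer and Schied, 2016, Theorem A.37). Thus, for measurable extended-real $f$,

$$
f\ge s_j\ \text{a.e.}\iff\text{for each }x\in\mathcal K,\ \ f\ge-(a_jx)'\ \text{a.e.} \tag{6}
$$

**Corollary 2 (Seo, 2026, Theorem 5).** *Under Assumption 1 and this regularity condition, $X_t\in\mathcal Q$ almost surely exactly when $\mu'\ge\sum_{j\ge0}s_j$ almost everywhere.*

The original proof represents each $s_j$ as a countable supremum and approximates it by finite maxima. If the lags are treated one at a time, the defining property (6) is enough.

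## 4 Discussion and concluding remarks

The support criterion expresses the fact that $X_t$ and the deterministic set $\mathcal V$ obey the same closed convex constraints. The cone structure enters only through (2), which translates (iii) into (ii).

Theorem 1 and both corollaries are Seo's results. This note contributes the proofs below and the extension in Proposition 1. Of the other theorems in Seo (2026), Theorem 3 is already derived there directly from (iii), and Theorem 4 does not use the criterion. We offer no simplification of those two.

## Appendix A Proofs of the main results

**Proof of Theorem 1.** Fix $t$ and put $R_n=\sum_{j\ge n}a_j\varepsilon_{t-j}$, so that $\|R_n\|\to0$ in probability. We first prove (5) for a closed convex set $D$.

Suppose $\mathcal V\subseteq D$. For $n\ge1$, the partial sum $X_t-R_n$ lies in $\mathcal V$ almost surely, so $\operatorname{dist}(X_t,D)\le\|R_n\|$ almost surely. Letting $n\to\infty$ gives $X_t\in D$ almost surely.

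Conversely, suppose $X_t\in D$ almost surely, and take $y=\mu+\sum_{j=0}^m a_jx_j$ with all $x_j\in\mathcal K$. Set $x_j=0\in\mathcal K$ for $j>m$, and put $y_n=\mu+\sum_{j<n}a_jx_j$. We show by induction on $n$ that

$$
y_n+R_n\in D\quad\text{almost surely}. \tag{7}
$$

For $n=0$ this is the hypothesis. Assume it for $n$. We have $R_n=a_n\varepsilon_{t-n}+R_{n+1}$, with $\varepsilon_{t-n}$ independent of $R_{n+1}$. By Fubini's theorem, for almost every value $r$ of $R_{n+1}$, the closed convex set

$$
G(r)=\{x\in\mathcal H:y_n+a_nx+r\in D\}
$$

has probability one under the innovation law. By (3) it contains $x_n$, which means that $y_{n+1}+r\in D$. This is (7) for $n+1$.

For $n>m$ we have $y_n=y$, so (7) gives $\operatorname{dist}(y,D)\le\|R_n\|$ almost surely. Letting $n\to\infty$ gives $y\in D$ and proves (5).

The $x_j$ in the definition of $\mathcal V$ vary separately, and $\kappa\le0$. Hence, for every $h\in\mathcal H$,

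$$
\inf_{y\in\mathcal V}\langle h,y\rangle
=\langle h,\mu\rangle+\inf_{m\ge0}\sum_{j=0}^m\kappa(a_j^*h)
=\langle h,\mu\rangle+\sum_{j\ge0}\kappa(a_j^*h). \tag{8}
$$

Now (i)$\Leftrightarrow$(iii) is (5) with $D=\mathcal C$, and (ii)$\Leftrightarrow$(iii) follows from (2) and (8). Finally, (5) with $D=\{x:\langle h,x\rangle\ge c\}$ shows that a real number $c$ is an almost sure lower bound for $\langle h,X_t\rangle$ exactly when it is at most the value in (8). This is (4). $\square$

**Proof of Proposition 1.** We still have $0\in\mathcal K$, $\varepsilon_t\in\mathcal K$ almost surely, and $R_n\to0$ in probability. Only the use of Fubini's theorem changes. We replace it by disintegration (Kallenberg, 2002, Theorems 6.3 and 6.4): an $\mathcal H$-valued random element $\xi$ has a regular conditional law $\nu$ given any sub-$\sigma$-field $\mathcal G$, and

$$
\mathbb Ef(\xi,Z)=\mathbb E\int f(x,Z)\,\nu(\mathrm dx)
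$$

for bounded measurable $f$ and $\mathcal G$-measurable $Z$.

Take $\xi=\varepsilon_{t-n}$, $\mathcal G=\mathcal F_{t-n-1}$ and $Z=R_{n+1}$. As a limit in probability of $\mathcal G$-measurable sums, $Z$ has a $\mathcal G$-measurable version. Then (7) gives $\mathbb E\,\nu(G(R_{n+1}))=1$, so $\nu(G(R_{n+1}))=1$ almost surely. By Assumption 2, $x_n\in\mathcal K\subseteq G(R_{n+1})$ almost surely. This is (7) for $n+1$. $\square$

**Proof of Corollary 1.** If $\Sigma^{1/2}g=0$, then $\langle g,\varepsilon_0\rangle$ has mean and variance zero, so $\kappa(g)=0$. Otherwise $\kappa(g)=-\infty$. A closed convex set is the intersection of the closed half-spaces containing it, so

$$
\mathcal K=\{x:\langle g,x\rangle\ge\kappa(g)\text{ for all }g\}=(\ker\Sigma^{1/2})^\perp=\overline{\operatorname{ran}\Sigma^{1/2}}.
$$

Thus $\mathcal V=\mu+W$, where $W$ is the linear span of the sets $a_j\mathcal K$.

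Write $L=\operatorname{lin}(\mathcal C)$, a closed subspace. If $\mu+W\subseteq\mathcal C$, then $\mu\in\mathcal C$, and $\pm w=\lim_{s\to\infty}(\mu\pm sw)/s\in\mathcal C$ for each $w\in W$. Hence $W\subseteq L$. Conversely, $\mu\in\mathcal C$ and $W\subseteq L$ give $\mu+W\subseteq\mathcal C$. By continuity, $W\subseteq L$ is equivalent to the stated range conditions, so (5) proves the criterion.

When it holds, $a_j\varepsilon_{t-j}\in a_j\mathcal K\subseteq L$ almost surely, and (5) with $D=\mu+L$ gives $X_t-\mu\in L$ almost surely. The covariance operator sends $h$ to $\mathbb E\{\langle h,X_t-\mu\rangle(X_t-\mu)\}$, which therefore lies in $L$. $\square$

**Proof of Corollary 2.** A locally absolutely continuous function in $L^2(0,1)$ belongs to $\mathcal Q$ exactly when its derivative is nonnegative almost everywhere. For fixed $m$, condition (iii) is therefore the case $k=0$ of the statement

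$$
\mu'-\sum_{j<k}s_j+\sum_{j=k}^m(a_jx_j)'\ge0\ \text{ a.e., for each choice of }x_k,\dots,x_m\in\mathcal K.
$$

The left side is well defined in $[-\infty,\infty)$. For $k\le m$, fix $x_{k+1},\dots,x_m$ and apply (6) at lag $k$, with $f$ equal to the left side without the term $(a_kx_k)'$. This shows that the statements for $k$ and $k+1$ are equivalent. The statement for $k=m+1$ is $\mu'\ge\sum_{j\le m}s_j$ almost everywhere. Since $s_j\ge0$, it holds for all $m$ exactly when $\mu'\ge\sum_{j\ge0}s_j$ almost everywhere. Theorem 1 completes the proof. $\square$

## References

Baptiste, J., Carassus, L. and Lépinette, E. (2018). Pricing without martingale measure. arXiv:1807.04612.

Bauschke, H. H. and Combettes, P. L. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time*, 4th ed. De Gruyter.

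Jessen, B. and Wintner, A. (1935). Distribution functions and the Riemann zeta function. *Transactions of the American Mathematical Society* 38, 48–88.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kolmanovsky, I. and Gilbert, E. G. (1998). Theory and computation of disturbance invariant sets for discrete-time linear systems. *Mathematical Problems in Engineering* 4, 317–367.

Lépinette, E. and Molchanov, I. (2017). Conditional cores and conditional convex hulls of random sets. arXiv:1711.10303.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
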